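# A CONVERSE TO THE ROBUSTNESS OF STOP-LOSS REINSURANCE: SHARP BOUNDS ON THE COST OF THE NO-SABOTAGE CONDITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Chi and Tan (2011) found that, under the expected value premium principle, the VaR-optimal treaty changes with the constraints on the ceded loss function, while stop-loss is CVaR-optimal under all of them. We prove a converse for this premium principle. Fix a safety loading $\rho>0$ and any monetary risk measure on an atomless probability space. Let $B$ be the largest cost, over losses in $[0,M]$, of requiring the ceded loss to be increasing as well as the retained loss. Among treaties with increasing left-continuous retention, and for every such loss, we show that (i) the best stop-loss treaty is within $B+\sqrt{2MB}$ of the optimum, and so is optimal if $B=0$; (ii) as $B/M\to0$, the bound improves to $(\sqrt{1+e^{-2}}+o(1))\sqrt{MB}$; and (iii) the constant $\sqrt{1+e^{-2}}$ is best possible for every $\rho\ge1$. The order $\sqrt{MB}$ is best possible for every $\rho>0$, even if stop-loss is replaced by all increasing convex treaties.

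## KEYWORDS

Optimal reinsurance; Stop-loss reinsurance; No-sabotage condition; Monetary risk measure; Sharp constant.

## 1. INTRODUCTION

An insurer facing a loss $X$ cedes $f(X)$, retains $R_f(X)=X-f(X)$, and pays the premium $(1+\rho)\mathbb E[f(X)]$. Borch (1960) and Arrow (1963) established the optimality of the stop-loss treaty $f(x)=(x-d)_+$ for variance and for concave expected utility. Van Heerwaarden et al. (1989) and Gollier and Schlesinger (1996) extended it to criteria that preserve the convex order.

For other criteria the answer depends on which treaties are admitted. Chi and Tan (2011) compare three nested classes: $\mathcal C^1$, where $f$ is increasing and convex; $\mathcal C^2$, where $f$ and $R_f$ are both increasing; and $\mathcal C^3$, where $R_f$ is increasing and left-continuous.[^1] Under VaR the optimal treaties are stop-loss, limited stop-loss and truncated stop-loss, respectively. Under CVaR, stop-loss is optimal in all three. For rank-dependent utility, the optimal contracts of Bernard et al. (2015) similarly change when Xu et al. (2019) impose the constraint $\mathcal C^2$, which is known as the *no-sabotage condition* (Carlier and Dana (2003)).

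This comparison raises a question. Limited stop-loss treaties are common in practice, but VaR selects them only once the no-sabotage condition has been imposed. Could a better risk measure strictly prefer such treaties to stop-loss, and yet, like CVaR, never gain from violating the condition? We show that none can, and we determine how close one can come.

Two lines of earlier work are closest. The first gives sufficient conditions for the no-sabotage condition to cost nothing. Preservation of the convex order suffices, by the comonotonic improvement theorem of Landsberger and Meilijson (1994) and Ludkovski and Rüschendorf (2008). Blier-Wong and Lauzier (2026) extend this to constrained allocations. The second line infers preferences from contracts. Chateauneuf et al. (2022) characterize the optimality of deductibles by left-monotone risk aversion, whose sufficiency is due to Vergnaud (1997). Wang et al. (2022) characterize the risk measures that make prescribed menus of contracts Pareto optimal, and Côté et al. (2025) link classes of contracts to notions of risk aversion. Our hypothesis is only that one constraint is cheap at one safety loading. We know of no earlier result that derives the form of the optimal treaty from this, or that bounds the cost of one of the three constraints by that of another.

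Let $V_j(X)$ be the optimal value over $\mathcal C^j$, where $\mathcal C^0$ denotes the stop-loss treaties. Let $B_M$ be the supremum of $V_2-V_3$ over losses in $[0,M]$. We work on an atomless space and make three contributions.

First, for every monetary risk measure and every loss $X$ in $[0,M]$, we prove the lower bound

$$B_M\ \ge\ \frac{(V_0(X)-V_2(X))^2}{2M}.$$

Hence the no-sabotage condition is free for all bounded losses if and only if stop-loss is optimal in $\mathcal C^3$ for all of them. Neither law invariance nor convexity is assumed. The equivalence extends to increasing criteria that are Lipschitz in the supremum norm.

Second, we find the best constant. Uniformly over monetary risk measures, loadings and losses in $[0,M]$,

$$V_0(X)-V_3(X)\le\Big(\sqrt{1+e^{-2}}+o(1)\Big)\sqrt{MB_M}\qquad\text{as }B_M/M\to0 .$$

We construct law-invariant risk measures that attain this constant asymptotically for every $\rho\ge1$. For $\rho<1$, they show that it is within 7% of the best one.

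Third, we show that the square root is unavoidable for the gap $V_1-V_2$ as well, and that the implication cannot be reversed. There is a risk measure on bounded losses for which stop-loss is always optimal in $\mathcal C^2$, yet $B_1>0$ at every loading.

Section 2 sets up the model. Section 3 proves the bounds, Section 4 constructs the examples, and Section 5 concludes.

[^1]: Monotonicity is meant in the weak sense throughout.

## 2. THE COST OF CONSTRAINTS IN OPTIMAL REINSURANCE MODELS

Let $(\Omega,\mathcal F,\mathbb P)$ be atomless, and let $\mathcal X$ be the set of non-negative elements of $L^p$ for a fixed $p\in[1,\infty]$. We fix $\rho>0$ and write $\lambda=1+\rho$. The insurer's total risk exposure is

$$T_f(X)=R_f(X)+\lambda\,\mathbb E[f(X)].$$

**Definition 2.1.** *A* criterion *is an increasing map $H:\mathcal X\to\mathbb R$ with $H(Z+c)\le H(Z)+c$ for all constants $c\ge0$. It is a* monetary risk measure *if equality always holds.*

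Every criterion is 1-Lipschitz in the supremum norm. VaR and CVaR are monetary risk measures.

**Definition 2.2.** *Among functions with $0\le f(x)\le x$, let $\mathcal C^1,\mathcal C^2,\mathcal C^3$ be as in the introduction, and let $\mathcal C^0=\{(x-d)_+:0\le d\le\infty\}$. For $M>0$, define*

$$V_j(X)=\inf_{f\in\mathcal C^j}H(T_f(X)),\qquad B_M=\sup_{0\le Y\le M}\{V_2(Y)-V_3(Y)\}.$$

As in Chi and Tan (2011), $\mathcal C^0\subset\mathcal C^1\subset\mathcal C^2\subset\mathcal C^3$, and for $f\in\mathcal C^2$ both $f$ and $R_f$ are 1-Lipschitz. For bounded $X$, continuity in $d$ shows that $V_0(X)$ is attained. Replacing $H$ by $Z\mapsto H(MZ)/M$ reduces statements about $[0,M]$ to the case $M=1$.

We use quantiles on a scale that absorbs the loading. With $VaR_\alpha(Z)=\inf\{x\ge0:\mathbb P(Z>x)\le\alpha\}$, put

$$q_Z(v)=\lim_{\alpha\uparrow v/\lambda}VaR_\alpha(Z),\qquad 0<v<\lambda .$$

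This function is decreasing, and $\lambda\mathbb E[Z]=\int_0^\lambda q_Z$. Given $X$, there is a random variable $W$, uniform on $(0,\lambda)$, such that $X=q_X(W)$ almost surely (Föllmer and Schied (2016), Lemma A.32).

In Section 3 we fix $X$ and $W$, and identify a function $Z$ on $(0,\lambda)$ with the random variable $Z(W)$. Integrals without limits are over $(0,\lambda)$, so that $\int Z=\lambda\mathbb E[Z]$. Let $\mathcal D$ be the set of bounded, non-negative, decreasing functions on $(0,\lambda)$.

## 3. LOWER BOUNDS ON THE COST OF THE NO-SABOTAGE CONDITION

### 3.1. A bound for every risk measure

The idea is to regard a retention as a treaty on a different loss, one capped at the largest retained amount. If $B_M$ is small, that treaty can be replaced by one in $\mathcal C^2$ at little cost. Either the replacement is nearly a stop-loss treaty, or it lowers the cap. The following lemma supplies the replacement.

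**Lemma 3.1.** *Let $H$ be a criterion, let $\varepsilon>B_M$, and let $R,Y\in\mathcal D$ satisfy $R\le Y\le M$. Then there is $f\in\mathcal C^2$ with*

$$H(T_f(Y))\le H\Big(R+\int(Y-R)\Big)+\varepsilon .$$

**Proof.** For $0<\eta<1$, put $R_\eta=(1-\eta)R$ and $Y_\eta(v)=(1-\eta)Y(v)+\eta M(1-v/\lambda)$. Then $R_\eta\le Y_\eta\le M$, and $Y_\eta$ is strictly decreasing. Define

$$\varphi(x)=\sup\{R_\eta(v):Y_\eta(v)<x\},\qquad \sup\emptyset=0 .$$

This function is increasing and left-continuous, and $0\le\varphi(x)\le x$. Moreover $\varphi(Y_\eta(v))=R_\eta(v+)$, which equals $R_\eta(v)$ outside a countable set. So $R_\eta$ is the retention of $Y_\eta$ under a treaty in $\mathcal C^3$.

By the definition of $B_M$, some $f\in\mathcal C^2$ satisfies

$$H(T_f(Y_\eta))\le H\Big(R_\eta+\int(Y_\eta-R_\eta)\Big)+B_M+\eta .$$

Replacing $(R_\eta,Y_\eta)$ by $(R,Y)$ changes each side by at most $(1+\lambda)\eta M$. A small $\eta$ gives the claim. □

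For a monetary risk measure, define the *gain* of $R\in\mathcal X$ over stop-loss by

$$G(R)=V_0(X)-H(R)-\int(X-R).$$

Thus $G(R_f(X))=V_0(X)-H(T_f(X))$. The conclusion of Lemma 3.1 becomes

$$G(R_f(Y))\ge G(R)-\varepsilon .\tag{3.1}$$

**Lemma 3.2.** *Let $H$ be a monetary risk measure.*

*(i) If $R'\le R$, then $G(R')\ge G(R)-\int(R-R')$.*

*(ii) Let $h\in\mathcal D$, $m\ge0$, $Y=(X+h)\wedge m$, $f\in\mathcal C^2$ and $F=f(Y)$. Then*

$$G(R_f(Y))\le\int h+\sup_{0<v<1}\big((1-v)F(v)-h(v)\big)_+ .$$

*In particular, $G(R_f(X\wedge m))\le f(m)$.*

**Proof.** Part (i) is the monotonicity of $H$.

For (ii), call the supremum $\delta$, and set $R=R_f(Y)$, $c=\delta+\int F$ and $d=R_f(m)+c$. Since $F$ is decreasing and non-negative, $vF(v)\le\int F$. Therefore $F-h\le c$ on all of $(0,\lambda)$.

Where $X+h\le m$, we have $R+c=X+h-F+c\ge X$. Elsewhere $R+c=d$. Hence $X\wedge d\le R+c$, and so $H(X\wedge d)\le H(R)+c$.

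Next, $Y-X\le h$, and $Y-d=R-R_f(m)+F-c\le h$. Hence $Y-X\wedge d\le h$. Comparing with the stop-loss treaty of retention $d$ gives

$$G(R)\le c+\int(R-X\wedge d)=\delta+\int(Y-X\wedge d)\le\delta+\int h .\qquad\square$$

**Proposition 3.1.** *Let $H$ be a monetary risk measure, $\varepsilon>B_M$ and $0\le m\le M$. If $R\in\mathcal D$ and $R\le X\wedge m$, then*

$$\sum_{k\ge1}(G(R)-k\varepsilon)_+\le m,\qquad\text{and hence}\qquad G(R)\le\varepsilon+\sqrt{2m\varepsilon}.$$

**Proof.** Start from $R_0=R$ and $m_0=m$. Given $R_{k-1}\le X\wedge m_{k-1}$, apply Lemma 3.1 with $Y=X\wedge m_{k-1}$ to obtain $f_k$. Put $R_k=R_{f_k}(Y)$ and $m_k=R_{f_k}(m_{k-1})$. Then $R_k\in\mathcal D$ and $R_k\le X\wedge m_k$. By (3.1) and Lemma 3.2(ii),

$$G(R)-k\varepsilon\le G(R_k)\le f_k(m_{k-1})=m_{k-1}-m_k .$$

Summing positive parts proves the first inequality. The sum is at least $\int_1^\infty(G(R)-x\varepsilon)_+\,dx=(G(R)-\varepsilon)_+^2/(2\varepsilon)$, which proves the second. □

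We can now state the main result of this subsection.

**Theorem 3.1.** *Let $H$ be a monetary risk measure.*

*(i) For all $X\in\mathcal X$ and $M>0$,*

$$V_0(X)-V_3(X)\le B_M+\sqrt{2MB_M}+\lambda\mathbb E[(X-M)_+].$$

*(ii) If $X\le M$, then $B_M\ge(V_0(X)-V_2(X))^2/(2M)$.*

*(iii) $V_2=V_3$ for every bounded loss if and only if $V_0=V_1=V_2=V_3$ for every loss in $\mathcal X$.*

**Proof.** (i) Let $f\in\mathcal C^3$ and $R=R_f(X)$. Then $R\wedge M\in\mathcal D$, and Lemma 3.2(i) gives $G(R)\le G(R\wedge M)+\int(X-M)_+$. Apply Proposition 3.1 and let $\varepsilon\downarrow B_M$.

(ii) Let $f\in\mathcal C^2$ and suppose that $g=G(R_f(X))>0$. Lemma 3.2(ii) gives $g\le f(M)$, while $R_f(X)\le X\wedge(M-f(M))$. Proposition 3.1 then yields

$$M\ge\sum_{k\ge0}(g-k\varepsilon)_+\ge\frac{g^2}{2\varepsilon}\qquad\text{for every }\varepsilon>B_M .$$

(iii) If $B_M=0$ for all $M$, let $M\to\infty$ in (i). The other direction is immediate. □

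Translation invariance can be dropped at the price of a larger range of test losses.

**Theorem 3.2.** *For any criterion and any loss $X\le M$,*

$$V_0(X)-V_3(X)\le B_{\lambda M}+\sqrt{2MB_{\lambda M}} .$$

**Proof.** For $R\le X$, redefine $G(R)=V_0(X)-H(R+\int(X-R))$. Let $\varepsilon>B_{\lambda M}$, and let $R\in\mathcal D$ satisfy $R\le Y=X\wedge m$ with $m\le M$. Put $c=\int(X-Y)\le\lambda(M-m)$, so that $Y+c\le\lambda M$. Lemma 3.1, applied to $R+c\le Y+c$, gives $g\in\mathcal C^2$ with

$$H(T_g(Y+c))\le H\Big(R+\int(X-R)\Big)+\varepsilon .$$

Let $f(x)=g(x+c)-g(c)$, which lies in $\mathcal C^2$, and let $R'=R_f(Y)$. Then

$$T_g(Y+c)=R'+\int(X-R')+\rho\,g(c),$$

so $G(R')\ge G(R)-\varepsilon$. The stop-loss treaty of retention $m$ has exposure $Y+c\le R'+\int(X-R')+f(m)$, so $G(R')\le f(m)$. These are the only two facts used in the proof of Proposition 3.1, which therefore applies with $m_0=M$. □

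**Remark 3.1.** *After rescaling $H$, Theorem 3.2 covers expected and rank-dependent utility on bounded losses with any increasing Lipschitz utility function, concave or not.*

**Remark 3.2.** *The premium principle matters. Take $H=CVaR_\alpha$ with $\lambda^2\alpha<1$, and the premium $\lambda\int_0^\infty\sqrt{\mathbb P(f(X)>x)}\,dx$. Both functionals preserve the convex order, so $V_2=V_3$ by comonotonic improvement. Yet for a uniform loss the optimal treaty in $\mathcal C^2$ cedes exactly the layer where $\lambda^2\alpha^2<\mathbb P(X>x)<\lambda^{-2}$, and this is not a stop-loss treaty.*

### 3.2. The sharp constant

The worst case is described by

$$\Gamma_\rho(\varepsilon)=\sup\{V_0(X)-V_3(X):\ H\text{ monetary},\ B_1\le\varepsilon,\ 0\le X\le1\}.$$

Theorem 3.1 gives $\Gamma_\rho(\varepsilon)\le\varepsilon+\sqrt{2\varepsilon}$. To improve this, we test the risk measure on losses $(X+h)\wedge m$. A suitable $h$ forces each replacement to lower the cap further, and $h$ is adapted to the earlier replacements.

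Put $v^*=1-1/e$ and $r^*=\sqrt{1+e^{-2}}$. With $y=1-v$, define

$$r(v)=\sqrt{1-y^2-2y^2\ln y},\qquad 0\le v\le v^*,$$

and $r(v)=r^*$ for $v\ge v^*$. On $(0,v^*)$ we have $rr'=2y(1+\ln y)$. Hence $r$ increases from $0$ to $r^*$, the derivative $r'$ is continuous on $(0,\lambda)$, and on $(0,v^*)$

$$r\,(r+yr')=1+y^2,\qquad rr''+2=-2(1+\ln y)-(r')^2<0 .\tag{3.2}$$

For $0<u\le v^*$ and $0<\theta<1$, set

$$t(u)=\frac2{r(u)},\qquad h_u(v)=r'(\max\{u,v\})+t(u)(u-v)_+,$$

$$z(u)=\int(r'-h_u),\qquad \xi_\theta(u)=\frac1\theta\int\big(h_u-(1-\theta)r'\big)_+ .$$

**Lemma 3.3.** *(i) $h_u\in\mathcal D$, and $h_u$ is decreasing in $u$. Also $h_u<r'$ on $(0,u)$, and $h_u=r'$ on $[u,\lambda)$.*

*(ii) $0\le z(u)\le r(u)$, and $z(u)+h_u(v)=t(u)(1-v)$ for $v\le u$. If $u=v^*$, then $z(u)+h_u(v)\ge t(u)(1-v)$ for all $v$.*

*(iii) $\limsup_{\theta\downarrow0}\,\sup_u\{r(u)+\xi_\theta(u)\}\le r^*$.*

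**Proof.** (i) By (3.2), $r'$ is decreasing, so $h_u\in\mathcal D$. For $v<u<v^*$,

$$\partial_uh_u(v)=r''(u)+\frac2{r(u)}+t'(u)(u-v)<0,$$

again by (3.2). Since $h_u(v)=r'(v)$ for $u\le v$, the remaining claims follow.

(ii) The bounds on $z$ follow from (i). Integration and the first identity in (3.2) give

$$z(u)=r(u)-ur'(u)-\frac{u^2}{r(u)}=t(u)(1-u)-r'(u).$$

This proves the stated equality. For $u=v^*$ and $v\ge v^*$, we have $h_u(v)=0$ and $z(u)=t(u)(1-v^*)$.

(iii) Write $\xi_\theta(u)=\int(r'-(r'-h_u)/\theta)_+$. This is at most $r^*$ and is decreasing in $u$. By (i) and dominated convergence, it tends to $r^*-r(u)$ as $\theta\downarrow0$. Put $\xi_\theta(0)=r^*$. On a cell $[u',u'']$ of a finite partition of $[0,v^*]$, we have $r+\xi_\theta\le r(u'')+\xi_\theta(u')$, which tends to $r^*+r(u'')-r(u')$. Now refine the partition. □

**Theorem 3.3.** *We have*

$$\limsup_{\varepsilon\downarrow0}\ \sup_{\rho>0}\frac{\Gamma_\rho(\varepsilon)}{\sqrt\varepsilon}\le\sqrt{1+e^{-2}} .$$

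**Proof.** A *configuration* consists of $\rho$, a monetary risk measure $H$, a pair $(X,W)$, numbers $m>0$ and $\varepsilon>B_m$, and $R\in\mathcal D$ such that

$$R\le(X+\sigma r')\wedge m,\qquad\text{where }\sigma=\sqrt{m\varepsilon}.$$

Let $\ell(N)$ be the supremum of $G(R)/\sigma$ over configurations with $m/\varepsilon\ge N$. Lemma 3.2(i) and Proposition 3.1 give

$$G(R)\le G(R\wedge X)+\sigma r^*\le\varepsilon+\sqrt2\,\sigma+\sigma r^* .$$

So $\ell(N)$ decreases to a limit $\ell<\infty$. For $X\le1$ and $f\in\mathcal C^3$, the retention $R_f(X)$ gives a configuration with $m=1$. It therefore suffices to prove $\ell\le r^*$. Suppose instead that $\ell=r^*+4\gamma$ with $\gamma>0$.

*Choice of parameters.* By Lemma 3.3(iii), choose $\theta$ with $\theta r^*\le\gamma$ and $\sup_u\{r(u)+\xi_\theta(u)\}\le r^*+\gamma$. Choose $u_0\in(0,v^*)$ with $r(u_0)\le\theta\gamma$. By uniform continuity and Lemma 3.3(ii), there is a partition $u_0<\dots<u_n=v^*$ such that, for $j<n$,

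$$h_{u_j}-h_{u_{j+1}}\le\gamma,\tag{3.3}$$

$$\gamma+z(u_j)+h_{u_j}(v)\ge t(u_j)(1-v)\qquad\text{for }v\le u_{j+1}.\tag{3.4}$$

For $j=n$, the inequality in (3.4) holds for all $v$.

Take a sequence of configurations with $m/\varepsilon\to\infty$ and $G(R)/\sigma\to\ell$. Along it, $\varepsilon/\sigma\to0$.

*The iteration.* Start with $R_0=R\wedge(X+\sigma h_{u_0})$, $m_0=m$ and index $j=0$. Lemma 3.2(i) gives

$$G(R_0)\ge G(R)-\sigma z(u_0)\ge G(R)-\theta\gamma\sigma .$$

We maintain the inequality

$$R_k\le Y_k:=(X+\sigma h_{u_j})\wedge m_k ,$$

and stop as soon as $m_k\le(1-\theta)^2m$. In one step, apply Lemma 3.1 to $R_k\le Y_k$ to obtain $f$, and set

$$F=f(Y_k),\qquad R_{k+1}=R_f(Y_k),\qquad m_{k+1}=R_f(m_k).$$

Let $K=\lfloor\theta\sigma r^*/\varepsilon\rfloor+n+2$. Far enough along the sequence, (3.1) shows that throughout the first $K$ steps

$$G(R_{k+1})\ge G(R)-\theta\gamma\sigma-K\varepsilon>\sigma(r^*+\gamma).$$

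Since $\int h_{u_j}=r^*-z(u_j)$, Lemma 3.2(ii) provides $v\in(0,1)$ with

$$(1-v)F(v)>\sigma\big(\gamma+z(u_j)+h_{u_j}(v)\big).$$

There are two cases.

(a) Suppose $j<n$ and $v>u_{j+1}$. Then $F\ge\gamma\sigma$ on $(0,u_{j+1}]$, and $h_{u_j}=h_{u_{j+1}}$ beyond that interval. By (3.3), $R_{k+1}\le X+\sigma h_{u_{j+1}}$. We increase $j$ by one.

(b) Otherwise, (3.4) gives $m_k-m_{k+1}=f(m_k)\ge F(v)\ge2\sigma/r(u_j)$. We keep $j$.

*Counting the steps.* Suppose $k\le K$ steps have been made, and let $u$ be the current value of $u_j$. At most $n$ steps were of type (a). Each step of type (b) lowered the cap by at least $2\sigma/r(u)$. Before the last step, the cap had fallen by less than $2\theta m$. Since $m/\sigma=\sigma/\varepsilon$,

$$k\le\frac{\theta\sigma r(u)}{\varepsilon}+n+1<K .\tag{3.5}$$

So the iteration stops at some such $k$, with $m_k\le(1-\theta)^2m$.

*Rescaling.* The function $\tilde R=R_k\wedge(X+(1-\theta)\sigma r')$ gives a configuration with cap $(1-\theta)^2m$ and the same $\varepsilon$. By Lemma 3.2(i), $G(R_k)\le G(\tilde R)+\theta\sigma\xi_\theta(u)$. Together with (3.1) and (3.5), this yields

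$$\frac{G(R)}\sigma\le\theta\gamma+\theta\big(r(u)+\xi_\theta(u)\big)+\frac{(n+1)\varepsilon}\sigma+(1-\theta)\,\ell\big((1-\theta)^2m/\varepsilon\big).$$

In the limit, $\ell\le\theta(r^*+2\gamma)+(1-\theta)\ell$. Thus $\ell\le r^*+2\gamma$, a contradiction. □

## 4. EXAMPLES SHOWING THAT THE BOUNDS CANNOT BE IMPROVED

Our first two examples perturb $CVaR_{1/\lambda}$. Put $b(Z)=\rho^{-1}\int_1^\lambda q_Z$. For a functional $\Phi$ that is unchanged by adding constants, let

$$H_\Phi(Z)=\int_0^1q_Z(v)\,dv-\Phi(Z).$$

This is a monetary risk measure whenever it is increasing. For any loss $Y$ and $R=R_f(Y)$,

$$H_\Phi(T_f(Y))=\lambda\mathbb E[Y]-\rho\,b(R)-\Phi(R).\tag{4.1}$$

We also use that $q_R=R_f(q_Y)$ for $f\in\mathcal C^2$.

### 4.1. The exponent and the $\mathcal C^1$ constraint

**Theorem 4.1.** *For $0<\kappa<\min\{\rho,1/3\}$, there are a law-invariant monetary risk measure and a loss $X\le1$ such that*

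$$B_1\le6\kappa^2\qquad\text{and}\qquad V_1(X)-V_2(X)\ge\kappa(1-3\kappa).$$

**Proof.** Write $q=q_Z$. Let $z_1,z_2,z_3$ be the averages of $q$ over $(\frac23,1)$, $(\frac13,\frac23)$ and $(0,\frac13)$. Define $P=\kappa(z_3-b)$ and

$$\Phi=\max\Big\{P-\frac{q(2/3)-z_1}3,\ \min\Big\{P,\ \frac{z_2-q(1)}3-\kappa\Big\}\Big\}.$$

Subtracting any of the three inner expressions from $\int_0^1q=(z_1+z_2+z_3)/3$ leaves a convex combination of quantiles plus a constant. So $H_\Phi$ is increasing.

We have $\Phi\le P$, and $\rho b+P=(\rho-\kappa)b+\kappa z_3$ is increasing. Hence (4.1) gives

$$V_3(Y)\ge\lambda\mathbb E[Y]-\rho b(Y)-P(Y).$$

Let $Y\le1$ and $q=q_Y$. If $(z_2-q(1))/3-\kappa\ge P$, then $f=0$ attains this bound. Otherwise

$$q(2/3)-q(1)\le z_2-q(1)<3(P+\kappa)\le6\kappa .$$

In that case, cede the layer from $q(1)$ to $q(2/3)$. This leaves $b$ unchanged, makes $q(2/3)=z_1$, and lowers $z_3$ by less than $6\kappa$. The retention therefore has $\Phi\ge P(Y)-6\kappa^2$. This proves $B_1\le6\kappa^2$.

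Let $X$ equal $1$ and $3\kappa$ with probability $1/(3\lambda)$ each, and $0$ otherwise. Every retention of $X$ with $f\in\mathcal C^2$ has

$$b=z_1=q(1)=0,\qquad q(2/3)=z_2=R_f(3\kappa),\qquad z_3=R_f(1).$$

If $f\in\mathcal C^1$, concavity of $R_f$ gives $3\kappa z_3\le z_2\le3\kappa$, so $\Phi\le0$. For $f(x)=x\wedge3\kappa$, we get $\Phi=\kappa(1-3\kappa)$. The claim follows from (4.1). □

### 4.2. The constant and the $\mathcal C^0$ constraint

Fix $0<y_0<\min\{\rho,1\}$, and let $I=[v_0,v_1]=[1-y_0,\,1-y_0/e]$. In this subsection we use the variant

$$r(v)=\sqrt{1-y^2+2y^2\ln(y_0/y)},\qquad y=1-v,\quad v\in I .$$

It is positive, smooth and increasing on $I$, and direct calculation gives

$$r(r+yr')=1+y^2,\qquad r(v_0)^2=1-y_0^2,\qquad r(v_1)^2=1+y_0^2e^{-2}.\tag{4.2}$$

Fix $\gamma,\eta\in(0,1)$. We take $\omega>0$ small in terms of $y_0$ and $\gamma$, and put $\beta=\omega^2$. We then take $\varepsilon>0$ small in terms of all these parameters and $\rho$. Define

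$$h_Z(v)=q_Z(v)-b(Z)-\eta(1-v)\qquad(\beta<v<1),$$

$$s(Z)=\eta+\frac1\beta\int_0^\beta q_Z-b(Z)\ \ge\eta,\qquad \sigma(Z)=\sqrt{\varepsilon s(Z)},$$

$$D(Z)=\int_\beta^1h_Z+(1-\beta)\sup_{\beta<v<1}(-h_Z(v))_+,$$

$$U(Z)=\max_{u\in I}\Big\{\int_u^1h_Z+r(u)\sigma(Z)\Big\},\qquad \Phi=\min\{D,U\}.$$

The term $U$ rewards the retention of large losses. The term $D$ cancels that reward near the stop-loss retentions of one particular loss.

**Lemma 4.1.** *For small $\varepsilon$, $H_\Phi$ is a law-invariant monetary risk measure, and $\rho b+U$ is increasing.*

**Proof.** Both $D$ and $U$ depend only on the law and are unchanged by adding constants. Up to an additive constant,

$$\int_0^1q_Z-D(Z)=\int_0^\beta q_Z+(1-\beta)\min\Big\{b(Z),\ \inf_{\beta<v<1}\big(q_Z(v)-\eta(1-v)\big)\Big\},$$

which is increasing. Up to constants depending on $u$, the functional $\int_0^1q_Z-U(Z)$ is the minimum over $u\in I$ of

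$$\int_0^uq_Z+(1-u)b(Z)-r(u)\sigma(Z).$$

Likewise, $\rho b+U$ is the maximum over $u\in I$ of

$$\int_u^1q_Z+(\rho-1+u)b(Z)+r(u)\sigma(Z).$$

The derivative of $r(u)\sqrt{\varepsilon s}$ in $s\ge\eta$ lies in $[0,\sqrt{\varepsilon/\eta}]$. So both expressions are increasing once $\sqrt{\varepsilon/\eta}\le\min\{\beta,\rho-y_0\}$. Finally, $H_\Phi$ is the maximum of $\int_0^1q_Z-D$ and $\int_0^1q_Z-U$. □

The next proposition shows that a single limited stop-loss treaty is nearly optimal for every loss in $[0,1]$.

**Proposition 4.1.** *For the risk measure $H_\Phi$ and every loss $Y\le1$,*

$$0\le V_3(Y)-\big(\lambda\mathbb E[Y]-\rho b(Y)-U(Y)\big)\le V_2(Y)-\big(\lambda\mathbb E[Y]-\rho b(Y)-U(Y)\big)\le(1+2\gamma)\varepsilon .$$

*In particular, $B_1\le(1+2\gamma)\varepsilon$.*

**Proof.** The first inequality follows from (4.1), the bound $\Phi\le U$ and Lemma 4.1. For the last, we find $f\in\mathcal C^2$ whose retention $R$ satisfies

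$$b(R)=b(Y)\qquad\text{and}\qquad\Phi(R)\ge U(Y)-(1+2\gamma)\varepsilon .$$

If $D(Y)\ge U(Y)$, take $f=0$. Assume therefore that $D(Y)<U(Y)$.

Write $q,h,\sigma$ for $q_Y,h_Y,\sigma(Y)$. Let $u$ attain the maximum in $U(Y)$, and put $y=1-u$. Define

$$t=\frac{2(1+\gamma)\sigma}{r(u)},\qquad z=U(Y)-\int_\beta^1h=\sigma r(u)-\int_\beta^uh,\qquad w=z+(1-\beta)h .$$

The assumption $D(Y)<U(Y)$ says that $z>(1-\beta)\sup(-h)_+$. Hence $z>0$ and $w>0$. Integrating $w$ gives

$$zy+\int_\beta^uw=(1-\beta)\sigma r(u).\tag{4.3}$$

*Choice of the layer.* We claim that some $v\in(\beta,u-\beta]$ satisfies

$$w(v)\le t(1-v-\beta).\tag{4.4}$$

Suppose not. Below, the constants in $O(\cdot)$ depend only on $y_0$; note that $t=O(\sigma)$. Since $w>0$, (4.3) implies

$$zy+\frac{t(1-y^2)}2\le\sigma r(u)+O(\omega\sigma).\tag{4.5}$$

If $u<v_0+\omega$, then $1-y^2=r(u)^2+O(\omega)$ by (4.2). As $z>0$, (4.5) gives $\gamma r(u)\le O(\omega)$. This is false for small $\omega$.

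If $u\ge v_0+\omega$, the maximality of $u$ gives $\int_{u-\omega}^uh\le\sigma(r(u)-r(u-\omega))$. Since $w>ty$ on $(u-\omega,u-\beta]$,

$$(1-\omega)ty\le\frac1\omega\int_{u-\omega}^uw\le z+\sigma r'(u)+O(\omega\sigma).$$

Substituting this bound on $z$ into (4.5) and using (4.2), we obtain

$$\frac{t(1+y^2)}2\le\sigma\big(r(u)+yr'(u)\big)+O(\omega\sigma)=\frac{\sigma(1+y^2)}{r(u)}+O(\omega\sigma).$$

So $\gamma(1+y^2)/r(u)\le O(\omega)$, which is again false for small $\omega$. This proves (4.4).

*Room for the layer.* Since $q$ is decreasing, $q(v+\beta)\le\beta^{-1}\int_v^{v+\beta}q$. Together with $w>0$ and (4.3), this gives

$$q(v)-q(v+\beta)\ge\frac{\eta\beta}2+\frac{w(v)-\beta^{-1}\int_v^{v+\beta}w}{1-\beta}\ge\frac{\eta\beta}2-\frac{\sigma r(u)}\beta .$$

As $\sigma\le\sqrt{2\varepsilon}$, the right side exceeds $t$ for small $\varepsilon$, uniformly in $Y$. Take

$$f(x)=\min\{(x-q(v)+t)_+,\ t\}\in\mathcal C^2,\qquad R=R_f(Y).$$

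Then $q-q_R$ lies in $[0,t]$, equals $t$ on $(0,v]$, and vanishes on $[v+\beta,\lambda)$. In particular, $b(R)=b(Y)$, $s(R)=s(Y)-t$, and $h_R=h$ on $[u,1)$.

*Effect of the layer.* By (4.4),

$$D(R)\ge\int_\beta^1h-tv+(1-\beta)(t-h(v))=U(Y)-w(v)+t(1-v-\beta)\ge U(Y).$$

Using the same $u$ in the definition of $U(R)$,

$$U(Y)-U(R)\le r(u)(\sigma-\sigma(R))=(1+\gamma)\varepsilon\,\frac{2\sigma}{\sigma+\sigma(R)} .$$

Finally, $\sigma(R)^2/\sigma^2\ge1-t/\eta$, which tends to $1$ uniformly in $Y$ as $\varepsilon\downarrow0$. So $U(Y)-U(R)\le(1+2\gamma)\varepsilon$ for small $\varepsilon$. □

**Theorem 4.2.** *For every $\rho>0$,*

$$\liminf_{\varepsilon\downarrow0}\frac{\Gamma_\rho(\varepsilon)}{\sqrt\varepsilon}\ge\sqrt{1+e^{-2}\min\{\rho,1\}^2}.$$

*This remains true if $\Gamma_\rho$ is defined with law-invariant risk measures only, and with $V_0-V_2$ in place of $V_0-V_3$. In particular,*

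$$\lim_{\varepsilon\downarrow0}\frac{\Gamma_\rho(\varepsilon)}{\sqrt\varepsilon}=\sqrt{1+e^{-2}}\qquad\text{for every }\rho\ge1 .$$

**Proof.** Let $q_X$ equal $1$ on $(0,\beta]$, $\eta(1-v)$ on $(\beta,1]$, and $0$ afterwards. Then $b(X)=0$, $h_X=0$ and $U(X)\ge r(v_1)\sqrt\varepsilon$. Proposition 4.1 gives

$$V_2(X)\le\lambda\mathbb E[X]-r(v_1)\sqrt\varepsilon+(1+2\gamma)\varepsilon .$$

Every stop-loss retention $X\wedge d$ has $b=0$. If $d\ge\eta$, it has $h=0$, so $\Phi\le D=0$. If $d<\eta$, it has $h\le0$ and $s\le2\eta$, so $\Phi\le U\le r(v_1)\sqrt{2\eta\varepsilon}$. By (4.1),

$$V_0(X)-V_2(X)\ge r(v_1)\big(1-\sqrt{2\eta}\big)\sqrt\varepsilon-(1+2\gamma)\varepsilon,$$

while $B_1\le(1+2\gamma)\varepsilon$. Let $\varepsilon\downarrow0$, then $\gamma,\eta\downarrow0$, and then $y_0\uparrow\min\{\rho,1\}$. The last assertion follows from Theorem 3.3. □

### 4.3. The implication cannot be reversed

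Let $g(s)=\exp(-\sqrt{-\ln s})$, with $g(0)=0$, be the inverse S-shaped distortion of Prelec (1998). For bounded $Z\ge0$, define

$$I_g(Z)=\int_0^\infty g(\mathbb P(Z>x))\,dx,\qquad H(Z)=\max\{\mathbb E[Z],\,I_g(Z)\}.$$

This is a law-invariant monetary risk measure. The ratio $g(s)/s$ is strictly decreasing on $(0,1/e]$, equals $1$ at $1/e$, and is at most $1$ on $[1/e,1]$. Also, $g$ has infinite slope at $1$.

**Theorem 4.3.** *For this risk measure, every bounded loss and every $f\in\mathcal C^2$, the stop-loss treaty with the same premium is at least as good as $f$. In particular, $V_0=V_1=V_2$. Nevertheless, $B_1>0$ for every $\rho>0$.*

**Proof.** Let $S(x)=\mathbb P(X>x)$, $R=R_f(X)$ and $k=R_f'\in[0,1]$. The marginal representation of distortion risk measures (see Assa (2015)) gives $I_g(R)=\int_0^\infty k\,g(S)$ and $\mathbb E[R]=\int_0^\infty kS$. Choose $d$ with $\mathbb E[X\wedge d]=\mathbb E[R]$.

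If $S(d)=0$, then $R=X\wedge d=X$. If $S(d)\ge1/e$, then $I_g(X\wedge d)\le\mathbb E[X\wedge d]$, so $H(X\wedge d)=\mathbb E[R]\le H(R)$. In the remaining case, put $c=g(S(d))/S(d)$. Then $g(S)-cS$ is non-positive below $d$ and non-negative above $d$, so

$$I_g(R)-I_g(X\wedge d)=\int_0^\infty\big(k(x)-\mathbb I(x<d)\big)\big(g(S(x))-cS(x)\big)\,dx\ge0 .$$

This proves the first claim.

For the second, choose $s<1/e$ with $s<g(s)\le\lambda s$, and $\tau\in(0,1-1/e)$ with $1-g(1-\tau)>\lambda\tau$. For small $a>0$, let $X$ take the values $a,2a,1$ with probabilities $\tau,\,1-\tau-s,\,s$. Then $g(S)\le\lambda S$ everywhere, so the marginal representation gives $V_2(X)\ge I_g(X)$.

The truncated stop-loss treaty $f(x)=x\,\mathbb I(x\le a)$ lies in $\mathcal C^3$. For small $a$, its retention $R$ satisfies $I_g(R)\ge\mathbb E[R]$, because $g(s)>s$. Therefore

$$V_3(X)\le I_g(R)+\lambda a\tau=I_g(X)-a\big(1-g(1-\tau)-\lambda\tau\big)<V_2(X).\qquad\square$$

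## 5. CONCLUDING REMARKS

Under the expected value principle, the contrast between VaR and CVaR found by Chi and Tan (2011) holds across all monetary risk measures. Either stop-loss is optimal for every bounded loss, or the no-sabotage condition binds for some bounded loss. On losses in $[0,M]$, a risk measure that gains $\Delta$ by moving from stop-loss to a treaty in $\mathcal C^2$ must, for some loss, gain nearly $\Delta^2/(2M)$ or more by leaving $\mathcal C^2$. As $\Delta/M\to0$, the factor $2$ can be replaced by $1+e^{-2}+o(1)$, and for $\rho\ge1$ by nothing smaller. The extremal risk measures are built for the purpose and are not proposed for practical use.

Two constants remain undetermined. For $\rho<1$, we have only placed the asymptotic constant for stop-loss between $\sqrt{1+\rho^2e^{-2}}$ and $\sqrt{1+e^{-2}}$. For the gap $V_1-V_2$, we have placed it between $1/\sqrt6$ and $\sqrt{1+e^{-2}}$.
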